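\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}
\begin{frontmatter}

\title{A Sharp Grafting Bottleneck for Chernoff Information between Arbitrary Gaussian Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how small the Chernoff information between two Gaussian trees with different topologies can be. Li, Wei, Wang and Yuan showed that a single grafting operation is the bottleneck in a chain of independent operations. We prove that one operation is the bottleneck for arbitrary normalized Gaussian trees. If two trees differ in $k$ edges, their Chernoff information is at least $\frac12\ln(1+k\gamma)$, where $\frac12\ln(1+\gamma)$ is the least Chernoff information produced by one grafting operation on either tree, with weights taken in absolute value. Neither independence nor equal entropy is assumed, and on $N$ nodes the bound is attained for every $k\le N-2$. The proof rests on a sharp, dimension-free inequality between the Chernoff information of two zero-mean Gaussian distributions and their two Kullback--Leibler distances. We then find the exact bottleneck for every prescribed list of edge strengths, and the exact minimax error exponent for identifying the topology. Finally, we show that adjacent trees give the minimum Chernoff information in several classes of dependent grafting chains, which proves a numerical observation of the above authors.
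\end{abstract}

\end{frontmatter}

\section{Introduction}

Gaussian trees are among the simplest graphical models for continuous data, since every correlation is a product of edge weights along a path. When one of several such models must be identified from samples, the best error exponent is the smallest Chernoff information between two candidates \cite{westover}. We study which pairs of trees attain this smallest value.

\subsection{Motivation and related works}

Li, Wei, Wang and Yuan approached the question through the grafting operation, which detaches a subtree and reattaches it elsewhere. They computed the Chernoff information of one operation in \cite{isit}. For a chain of \emph{independent} operations, they proved that Chernoff information is monotone under inclusion of intervals, so that its minimum occurs at adjacent trees \cite[Proposition 11]{source}; see also \cite{companion}. They also found that monotonicity fails for two dependent operations. Their computations suggested that the two end trees of such a chain are nevertheless never closer than both adjacent pairs \cite[Section 6.2]{source}. These papers treat one grafting operation as the worst case, but give no inequality comparing it with an arbitrary pair of trees.

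More is known about conditional error events and Kullback--Leibler (KL) distances. The dominant error of maximum-likelihood tree learning replaces one edge \cite{tanG,tanD}. Exact asymptotics are available for homogeneous Ising trees \cite{tandon}, and sample complexity is studied in \cite{bgpv,wang}. Jog and Loh \cite{jog} bounded the KL distance between Gaussian graphical models from below when an edge is missing, and showed that for general graphs it need not grow with the number of missing edges.

Such KL bounds do not transfer directly, because KL distances bound Chernoff information from \emph{above}. Gaussian Chernoff information has a closed form only in special cases \cite{nielsen}, and general lower bounds involve further quantities such as $\chi^2$ divergences \cite{sason}. We close this gap with the resistor average of the two KL distances, which Johnson and Sinanovi\'c \cite{johnson} introduced as a means of approximating Chernoff information. Dimension-free comparisons between the two Gaussian KL distances themselves appear in \cite{zhang}.

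\subsection{Contribution}

Our main result is Proposition \ref{main}. Any two normalized Gaussian trees that differ in $k$ edges satisfy
\begin{align*}
CI(T\|T')\ge\frac12\ln\big(1+k\min\{\gamma(T),\gamma(T')\}\big),\qquad
\gamma(T)=\min_{e\sim f}\frac{w_e^2(1-|w_f|)}{2(1-w_e^2)},
\end{align*}
where $e\sim f$ runs over ordered pairs of distinct adjacent edges of $T$. For $k=1$ and positive weights, this says that no change of topology is harder to detect than the least detectable grafting operation on one of the two trees. For larger $k$, it gives the slowest possible rate at which differences accumulate.

The analytic tool is Proposition \ref{resistor}, which holds for all zero-mean Gaussian distributions. It bounds Chernoff information from below in terms of the two KL distances, and it is an equality for a grafting operation. This is why the resulting bounds have exact constants.

\subsection{Comparison with former papers}

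The following points go beyond \cite{isit,source,companion}.

\noindent$\bullet$ The bottleneck property is proved for all pairs of trees with different topologies. The trees may have different weights and different entropies.

\noindent$\bullet$ The least Chernoff information is found exactly for every list of edge strengths and every number $k\le N-2$ of differing edges. The bound applies to all grafting chains, even those that move an edge repeatedly.

\noindent$\bullet$ The minimax error exponent is found when the weights are unknown and their absolute values lie in a given interval.

\noindent$\bullet$ The minimum is located at adjacent trees for several classes of dependent chains, including the two-operation cases examined numerically in \cite{source}.

\noindent$\bullet$ For independent chains, the ordering of \cite{source} is made strict, with an explicit gap.

\subsection{Organization}

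Section \ref{s2} fixes the model. Section \ref{s3} relates Chernoff information to KL distances. Section \ref{s4} gives the bottleneck results for arbitrary trees, Section \ref{s5} treats grafting chains, and Section \ref{s6} concludes. The longer proofs are in the appendices.

\section{Formulation}\label{s2}

A Gaussian tree $T=(V,E,W)$ consists of a spanning tree $E$ on $V=\{1,\dots,N\}$, $N\ge3$, and weights with $0<|w_e|<1$. We call $|w_e|$ the \emph{strength} of $e$. For a pair $e=\{i,j\}$ of nodes, $\rho_T(e)$ is the product of the weights on the path of $T$ between them. The distribution of $T$ is $N(0,\Sigma)$, with unit variances and correlations $\rho_T$. Two trees \emph{differ in $k$ edges} if $|E\setminus E'|=k$.

We write
\begin{align*}
g(w)=\frac{w^2}{1-w^2},\qquad h(w)=\frac{w}{1-w^2},\qquad m(w)=-\frac12\ln(1-w^2),
\end{align*}
so that $g(w)=wh(w)$ and $m'=h$. By \cite[Proposition 1]{isit}, $|\Sigma|=\prod_{e\in E}(1-w_e^2)$ and
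\begin{align}
\mathbf x^T\Sigma^{-1}\mathbf x=\sum_ix_i^2+\sum_{e=\{i,j\}\in E}\big[g(w_e)(x_i^2+x_j^2)-2h(w_e)x_ix_j\big].\label{prec}
\end{align}
The KL distance is $D(\Sigma_1\|\Sigma_2)=\frac12\big[\ln\frac{|\Sigma_2|}{|\Sigma_1|}+\mathrm{tr}(\Sigma_2^{-1}\Sigma_1)-N\big]$. For two trees, (\ref{prec}) turns this into
\begin{align}
D(T\|T')=\sum_{e\in E}m(w_e)+\sum_{e'\in E'}\big[g(w'_{e'})-m(w'_{e'})-h(w'_{e'})\rho_T(e')\big].\label{KL}
\end{align}

The Chernoff information of densities $f_1,f_2$ is
\begin{align}
CI=\max_{0\le\lambda\le1}\Big(-\ln\int f_1^{\lambda}f_2^{1-\lambda}\Big).\label{CI}
\end{align}
It is the exponent of the least average error probability in testing $f_1$ against $f_2$ \cite{cover}. The function maximized in (\ref{CI}) is concave, and its value at $\lambda=\frac12$ is the Bhattacharyya distance $B\le CI$. Our results are simplest in terms of
\begin{align*}
\Delta(T,T')=e^{2CI(T\|T')}-1,
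\end{align*}
which is an increasing function of Chernoff information.

A \emph{grafting operation} cuts an edge $\{i,p\}$, chooses a node $q\ne p$ in the resulting component of $p$, and pastes the edge at $\{i,q\}$ with its weight unchanged. The path from $p$ to $q$ is the \emph{backbone}. The reverse operation has the same weight and the same backbone.

\section{Chernoff information and KL distances}\label{s3}

\subsection{Relationship between Chernoff information and the two KL distances}

\begin{prop}\label{resistor}
Let $\Sigma_1\ne\Sigma_2$ be positive definite matrices of any size, and put $D_1=D(\Sigma_1\|\Sigma_2)$ and $D_2=D(\Sigma_2\|\Sigma_1)$. Then
\begin{align}
CI(\Sigma_1\|\Sigma_2)\ge B(\Sigma_1\|\Sigma_2)\ge\frac12\ln\Big(1+\frac{D_1D_2}{D_1+D_2}\Big).\label{res}
\end{align}
The two ends are equal if and only if exactly two eigenvalues of $\Sigma_1\Sigma_2^{-1}$ differ from $1$ and their product is $1$.
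\end{prop}

The proof, in \ref{A1}, separates two cases according to whether one generalized eigenvalue outweighs all the others. The right side of (\ref{res}) increases in both $D_1$ and $D_2$. In particular,
\begin{align}
D(T\|T')\ge2c\ \text{ and }\ D(T'\|T)\ge2c\quad\Longrightarrow\quad\Delta(T,T')\ge c.\label{minD}
\end{align}

Equality holds in (\ref{res}) when several edges are grafted along a common backbone.

\begin{prop}\label{parallel}
Let $p\ne q$ be nodes of $T$ with correlation $\rho$. Let $\{i_1,p\},\dots,\{i_k,p\}$ be edges with weights $w_1,\dots,w_k$, none of them on the path from $p$ to $q$. If $T'$ is obtained by moving them to $\{i_1,q\},\dots,\{i_k,q\}$, then
\begin{align*}
\Delta(T,T')=\frac{1-\rho}{2}\sum_{j=1}^kg(w_j).
\end{align*}
\end{prop}

To see this, note that by (\ref{prec}) the quadratic form of $\Sigma^{-1}-\Sigma'^{-1}$ is
\begin{align*}
(x_p-x_q)\sum_j\big[g(w_j)(x_p+x_q)-2h(w_j)x_{i_j}\big],
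\end{align*}
which is nonzero and has rank at most two. Since $|\Sigma|=|\Sigma'|$, the equality condition of Proposition \ref{resistor} holds. By (\ref{KL}), both KL distances equal $(1-\rho)\sum_jg(w_j)$, and the formula follows.

The case $k=1$ is the formula of \cite{isit,source}. We call $g(w)(1-\rho)/2$ the \emph{cost} of the operation.

\subsection{KL distance of two Gaussian trees}

For $u,v\in(0,1)$, the KL distance between two $2$-node trees is
\begin{align}
\kappa(u,v)=m(u)-m(v)+g(v)-uh(v)=\int_u^v(s-u)h'(s)\,ds\ge0.\label{kappa}
\end{align}
The integral form follows by differentiating in $v$. Larger trees can be compared edge by edge.

\begin{prop}\label{match}
Suppose $T$ and $T'$ differ in $k$ edges. We can write $E\setminus E'=\{e_1,\dots,e_k\}$ and $E'\setminus E=\{e'_1,\dots,e'_k\}$ so that
\begin{align*}
D(T\|T')\ge\sum_{j=1}^k\big[\kappa(u_j,v_j)+u_jh(v_j)(1-b_j)\big],
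\end{align*}
where $u_j=|w_{e_j}|$, $v_j=|w'_{e'_j}|$, and $b_j$ is the strength of an edge of $T$ adjacent to $e_j$.
\end{prop}

The proof is in \ref{A2}. It uses Brualdi's exchange bijection \cite{brualdi}. A pairing of this kind was applied to KL distances of tree models in \cite{bgpv}.

\section{Bottleneck: arbitrary pairs of Gaussian trees}\label{s4}

\subsection{Trees with arbitrary weights}

\begin{defn}
The grafting constant of $T$ is
\begin{align*}
\gamma(T)=\min_{e\sim f}\ \tfrac12\,g(w_e)(1-|w_f|),
\end{align*}
where the minimum is over ordered pairs of distinct edges sharing a node.
\end{defn}

For positive weights, $\gamma(T)$ is the least cost of a grafting operation on $T$. Indeed, the backbone of an operation cutting $e$ starts with an edge $f$ adjacent to $e$, so $\rho\le w_f$, and moving $e$ along $f$ alone gives equality. For general signs, $\gamma(T)$ is this least cost for the tree with weights $|w_e|$, which arises from $T$ by changing the signs of some variables.

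\begin{prop}[Main result]\label{main}
If two Gaussian trees $T$ and $T'$ on the same $N$ nodes differ in $k\ge1$ edges, then
\begin{align}
CI(T\|T')\ge B(T\|T')\ge\frac12\ln\big(1+k\min\{\gamma(T),\gamma(T')\}\big).\label{mainineq}
\end{align}
For all $1\le k\le N-2$ and $0<a\le b<1$, equality holds throughout for a pair with weights in $\{a,b\}$ and $\gamma(T)=\gamma(T')=g(a)(1-b)/2$.
\end{prop}

The proof is in \ref{A3}. When the weights of the two trees differ, our bound on one KL distance can fall below the level required by (\ref{minD}). The bound on the other then rises, and Proposition \ref{resistor} shows that the gain makes up for the loss.

As a consequence, consider any $M$-ary test among trees $T_1,\dots,T_M$ that pairwise differ in at least $k$ edges. Its error exponent is at least
\begin{align*}
\frac12\ln\big(1+k\min_l\gamma(T_l)\big),
\end{align*}
which is computed by inspecting each tree separately. Suppose that the weights are positive, the topologies are distinct, and the family contains the result of a cheapest operation on a tree minimizing $\gamma$. Then that single operation determines the error exponent exactly.

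\subsection{Trees with prescribed strengths}

Grafting preserves the list of weights. The next result therefore applies to any two trees of any grafting chain.

\begin{prop}\label{fixed}
Fix $0<a_1\le\dots\le a_{N-1}<1$ and $1\le k\le N-2$. Among all pairs of Gaussian trees that both have this list of strengths and differ in at least $k$ edges,
\begin{align*}
\min CI(T\|T')=\frac12\ln\Big(1+\frac{1-a_{N-1}}{2}\sum_{j=1}^k\frac{a_j^2}{1-a_j^2}\Big).
\end{align*}
The minimum is attained by taking a star with positive weights and grafting its $k$ weakest edges along its strongest edge.
\end{prop}

The proof is in \ref{A4}.

\subsection{Trees with unknown weights}

For $0<a\le b<1$, let $\mathcal T(a,b)$ be the set of $N$-node Gaussian trees with all strengths in $[a,b]$. Let
\begin{align*}
P_L^*=\inf_{\hat E}\ \sup_{T\in\mathcal T(a,b)}P_T(\hat E\ne E),
\end{align*}
where $\hat E$ ranges over estimators of the edge set from $L$ independent samples.

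\begin{prop}\label{minimax}
For every fixed $N\ge3$,
\begin{align*}
\lim_{L\to\infty}-\frac1L\ln P_L^*=\frac12\ln\Big(1+\frac{a^2(1-b)}{2(1-a^2)}\Big).
\end{align*}
\end{prop}

The proof is in \ref{A5}. Identifying one of all $N^{N-2}$ topologies, without knowing the weights, thus has the same worst-case exponent as testing between two known $3$-node trees.

\section{Minimum Chernoff information in grafting chains}\label{s5}

Consider a chain $T_0\leftrightarrow T_1\leftrightarrow\dots\leftrightarrow T_n$. Operation $t$ leads from $T_{t-1}$ to $T_t$. It cuts an edge of weight $w_t$, has backbone correlation $\rho_t$, and costs $c_t=g(w_t)(1-\rho_t)/2$. Put $c=\min_tc_t$ and
\begin{align*}
E_{\rm all}=\min_{p<q}CI(T_p\|T_q),\qquad E_{\rm adj}=\min_tCI(T_{t-1}\|T_t)=\frac12\ln(1+c).
\end{align*}
Clearly $E_{\rm all}\le E_{\rm adj}$. We let an edge keep its identity when it is moved, and call the chain \emph{simple} if no edge is cut twice. Some such restriction is needed, since an operation followed by its reverse gives $E_{\rm all}=0$.

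\subsection{Dependent grafting operations}

In a simple chain, one operation may create or destroy the backbone of another.

\begin{prop}\label{chain}
A simple chain satisfies $E_{\rm all}=E_{\rm adj}$ under any one of the following conditions:
\begin{enumerate}
\item[(i)] $n=2$;
\item[(ii)] $|w_s|\ge|w_t|$ whenever the edge cut by operation $s$ lies on the backbone of operation $t$;
\item[(iii)] $2c\le a^2/(1+a)$, where $a=\min_t|w_t|$.
\end{enumerate}
Moreover, every simple chain satisfies
\begin{align}
E_{\rm all}\ge\max\Big\{\frac12E_{\rm adj},\ E_{\rm adj}-\frac12\ln\frac98\Big\}.\label{approx}
\end{align}
\end{prop}

The proof is in \ref{A6}. Part (i) proves the numerical observation in \cite[Section 6.2]{source}. Condition (ii) holds for independent chains, whose backbones contain no cut edge. It also holds for every simple chain whose cut edges have equal strengths, however the operations interact. Condition (iii) holds as soon as a weakest cut edge is moved along a backbone with correlation at least $a$. The additive loss in (\ref{approx}) is below $0.059$ nats for all $N$ and $n$.

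\subsection{Strict ordering for independent grafting operations}

\begin{defn}\label{indep}
A chain is independent if $V$ can be partitioned into $V_0,V_1,\dots,V_n$, each spanning a subtree that never changes, such that in every tree of the chain one edge joins $V_t$ to $V_0$, and operation $t$ moves this edge.
\end{defn}

This covers the three types of independent operations in \cite{source}. For their first and third types, $V_t$ is the moved subtree. For their second type, it is the super leaf containing the backbone.

\begin{prop}\label{gap}
In an independent chain, if $p\le i\le j\le q$, then
\begin{align*}
\Delta(T_p,T_q)\ge\Delta(T_i,T_j)+\sum_{t=p+1}^{i}c_t+\sum_{t=j+1}^{q}c_t.
\end{align*}
\end{prop}

The proof is in \ref{A7}. Dropping the two sums recovers \cite[Proposition 11]{source}. The operations of Proposition \ref{parallel}, performed one at a time, satisfy Definition \ref{indep} and give equality.

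\section{Conclusion}\label{s6}

We have shown that one grafting operation is the bottleneck for distinguishing arbitrary Gaussian trees, and that the least Chernoff information grows logarithmically with the number of differing edges, with exact constants. One question remains open. We have not determined whether $E_{\rm all}=E_{\rm adj}$ for every simple chain with $n\ge3$. Outside conditions (ii) and (iii) of Proposition \ref{chain}, we prove only (\ref{approx}).

\appendix

\section{Proof of Proposition \ref{resistor}}\label{A1}

Write the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ as $e^{2t_i}$, and put $x_i=\sinh^2t_i$ and $S=\sum_ix_i>0$. Simultaneous diagonalization gives
\begin{align}
e^{2B}=\prod_i\cosh t_i=\prod_i\sqrt{1+x_i},\label{Bh}
\end{align}
as well as $D_1=\frac12\sum_i(e^{2t_i}-1-2t_i)=S+Z$ and $D_2=S-Z$, where
\begin{align*}
Z=\sum_i(\sinh t_i\cosh t_i-t_i)=\sum_i\mathrm{sgn}(t_i)\,z(x_i),\qquad z(x)=\int_0^x\sqrt{\frac{u}{1+u}}\,du.
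\end{align*}
The second expression for $Z$ follows from the substitution $u=\sinh^2t$. Hence
\begin{align*}
R:=\frac{D_1D_2}{D_1+D_2}=\frac S2-\frac{Z^2}{2S},
\end{align*}
and we must show $e^{2B}\ge1+R$. Let $x=\max_ix_i$ and $y=S-x$.

\emph{Case $x\le y$.} Every $x_i$ lies in $[0,S/2]$, so concavity gives
\begin{align*}
\ln(1+x_i)\ge\frac{2x_i}{S}\ln\Big(1+\frac S2\Big).
\end{align*}
Summing over $i$ yields $e^{2B}\ge1+S/2\ge1+R$. Equality requires $x_i\in\{0,S/2\}$ for all $i$ and $Z=0$. This means that exactly two $t_i$ are nonzero and they are opposite.

\emph{Case $x>y$.} Put $\alpha=\sqrt{1+x}$ and $\beta=\sqrt{1+y}$. The product of $1+x_i$ over the indices other than the maximizing one is at least $1+y$, so $e^{2B}\ge\alpha\beta$. The function $z$ is convex with $z(0)=0$, and is therefore superadditive. Thus
\begin{align*}
|Z|\ge z(x)-z(y)=2\int_\beta^\alpha\sqrt{v^2-1}\,dv>(\alpha-\beta)(\sqrt x+\sqrt y)\ge(\alpha-\beta)\sqrt S.
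\end{align*}
The strict inequality is the trapezoid bound for the strictly concave function $\sqrt{v^2-1}$. Since $S=\alpha^2+\beta^2-2$, we obtain
\begin{align*}
1+R<\frac{\alpha^2+\beta^2}{2}-\frac{(\alpha-\beta)^2}{2}=\alpha\beta\le e^{2B}.
\end{align*}

This proves (\ref{res}) and the necessity of the equality condition. Conversely, under that condition $e^{2B}=1+S/2=1+R$. The eigenvalues are then invariant under inversion, so the concave function in (\ref{CI}) is symmetric about $\frac12$, and $CI=B$. \hfill$\square$

\section{Proof of Proposition \ref{match}}\label{A2}

For $e'\in E'$, let $P(e')\subseteq E$ be the path of $T$ joining its ends. If $A\subseteq E'$, the forest $(V,A)$ has $N-|A|$ components. The graph on $V$ with edge set $\bigcup_{e'\in A}P(e')$ has at most that many components, so it has at least $|A|$ edges. Hall's theorem gives a bijection $\pi:E'\to E$ with $\pi(e')\in P(e')$. A common edge is its own path, so $\pi$ fixes $E\cap E'$ and maps $E'\setminus E$ onto $E\setminus E'$.

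For each $e'$, put $u=|w_{\pi(e')}|$ and $v=|w'_{e'}|$. By (\ref{KL}), $D(T\|T')=\sum_{e'\in E'}d(e')$, where
\begin{align}
d(e')&=m(u)-m(v)+g(v)-h(w'_{e'})\rho_T(e')\nonumber\\
&\ge\kappa(u,v)+h(v)\big(u-|\rho_T(e')|\big)\ge0.\label{terms}
\end{align}
The last step uses $|\rho_T(e')|\le u$, which holds because $\pi(e')\in P(e')$.

If $e'\notin E$, then $P(e')$ has at least two edges. It therefore contains an edge adjacent to $\pi(e')$, of some strength $b$, and $|\rho_T(e')|\le ub$. Keeping only these $k$ terms proves the proposition. \hfill$\square$

\section{Proof of Proposition \ref{main}}\label{A3}

Put $\gamma=\min\{\gamma(T),\gamma(T')\}>0$, and take $u_j,v_j,b_j$ from Proposition \ref{match}.

\subsection{A bound for each pair of edges}

Let $a_0$ be the least strength occurring in either tree. An edge of strength $a_0$ has an adjacent edge of strength at least $a_0$. Hence, for every $s\in[a_0,1)$,
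\begin{align*}
2\gamma\le g(a_0)(1-a_0)=\frac{a_0^2}{1+a_0}\le\frac{a_0^2}{1+a_0^2}\le\frac{s^2}{1+s^2}=\frac{h(s)^2}{h'(s)}.
\end{align*}
It follows that $\varphi(s)=s+2\gamma/h(s)$ is nondecreasing on $[a_0,1)$.

Put $y_j=h(v_j)/h(u_j)$. By (\ref{kappa}),
\begin{align*}
\kappa(u_j,v_j)-2\gamma(y_j-1-\ln y_j)=\int_{u_j}^{v_j}\big(\varphi(s)-\varphi(u_j)\big)h'(s)\,ds\ge0,
\end{align*}
whichever of $u_j,v_j$ is larger. By the definition of $\gamma(T)$,
\begin{align*}
u_jh(v_j)(1-b_j)=y_j\,g(u_j)(1-b_j)\ge2\gamma y_j.
\end{align*}
Proposition \ref{match} now gives
\begin{align*}
D(T\|T')\ge2\gamma\sum_{j=1}^kA(\ln y_j),\qquad A(\varepsilon)=2e^{\varepsilon}-1-\varepsilon.
\end{align*}

\subsection{Combining the two directions}

The function $A$ is convex, and it is positive because $A(\varepsilon)\ge e^\varepsilon$. The average of the numbers $\ln y_j$ is
\begin{align*}
\varepsilon=\frac1k\Big(\sum_{e'\in E'\setminus E}\ln h(|w'_{e'}|)-\sum_{e\in E\setminus E'}\ln h(|w_e|)\Big).
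\end{align*}
It does not depend on the pairing of edges, and it changes sign when $T$ and $T'$ are exchanged. Applying Jensen's inequality in both directions, we get
\begin{align*}
D_1=D(T\|T')\ge2k\gamma A(\varepsilon),\qquad D_2=D(T'\|T)\ge2k\gamma A(-\varepsilon).
\end{align*}
A direct expansion shows that
\begin{align*}
A(\varepsilon)A(-\varepsilon)-\frac{A(\varepsilon)+A(-\varepsilon)}2
&=6-\varepsilon^2-6\cosh\varepsilon+4\varepsilon\sinh\varepsilon\\
&=\sum_{l\ge2}\frac{8l-6}{(2l)!}\,\varepsilon^{2l}\ge0.
\end{align*}
Equivalently, $1/A(\varepsilon)+1/A(-\varepsilon)\le2$. Therefore $1/D_1+1/D_2\le1/(k\gamma)$, and Proposition \ref{resistor} gives (\ref{mainineq}).

\subsection{Sharpness}

Let $T$ be a star with center $p$, in which one edge $\{p,q\}$ has weight $b$ and the other $N-2$ edges have weight $a$. Obtain $T'$ by moving $k$ of the latter from $p$ to $q$. In both trees all weights lie in $[a,b]$, and an edge of weight $a$ is adjacent to $\{p,q\}$. So $\gamma(T)=\gamma(T')=g(a)(1-b)/2$. Proposition \ref{parallel} gives $\Delta(T,T')=k\gamma(T)$. \hfill$\square$

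\section{Proof of Proposition \ref{fixed}}\label{A4}

Put $b=a_{N-1}$, and suppose the trees differ in $l\ge k$ edges. In Proposition \ref{match} we have $b_j\le b$ and $\kappa\ge(1-b)\kappa$. Therefore
\begin{align*}
D(T\|T')&\ge(1-b)\sum_{j=1}^l\big[\kappa(u_j,v_j)+u_jh(v_j)\big]\\
&=(1-b)\sum_{j=1}^l\big[m(u_j)+(g-m)(v_j)\big].
\end{align*}
Both $m$ and $g-m$ increase on $(0,1)$, with derivatives $h(s)$ and $sh'(s)$. The $u_j$ are the strengths of $l$ distinct edges, and so are the $v_j$. Replacing each list by $a_1,\dots,a_l$ cannot increase the sum, so
\begin{align*}
D(T\|T')\ge(1-b)\sum_{j=1}^lg(a_j)\ge(1-b)\sum_{j=1}^kg(a_j).
\end{align*}
The same holds for $D(T'\|T)$, and (\ref{minD}) gives the lower bound. By Proposition \ref{parallel}, the pair in the statement attains it. \hfill$\square$

\section{Proof of Proposition \ref{minimax}}\label{A5}

Let $E^*$ be the claimed limit. By Proposition \ref{main}, $\mathcal T(a,b)$ contains two trees with different edge sets and Chernoff information $E^*$. Every estimator yields a test between them, so $\limsup(-\frac1L\ln P_L^*)\le E^*$.

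For the other direction, let $f_T$ be the density of $T$, and consider
\begin{align*}
J(T,\hat T,T')=\int f_T\sqrt{\frac{f_{T'}}{f_{\hat T}}}
=\frac{|\hat\Sigma|^{1/4}}{|\Sigma|^{1/2}|\Sigma'|^{1/4}}\,\Big|\Sigma^{-1}+\tfrac12\big(\Sigma'^{-1}-\hat\Sigma^{-1}\big)\Big|^{-1/2}.
\end{align*}
The formula is valid when the last matrix is positive definite. Every tree in the class has $\gamma\ge g(a)(1-b)/2$. So Proposition \ref{main} gives
\begin{align*}
J(T,T,T')=e^{-B(T\|T')}\le e^{-E^*}\qquad\text{whenever }E'\ne E.
\end{align*}

The precision matrices of the class form a compact set of positive definite matrices. Hence $J(T,\hat T,T')\to J(T,T,T')$ uniformly as $\hat\Sigma\to\Sigma$. Given $\delta>0$, we can therefore choose a finite set $\mathcal N\subset\mathcal T(a,b)$ with the following property. For each $T$ in the class, some $\hat T\in\mathcal N$ has the same edge set and satisfies $J(T,\hat T,T')\le e^{-E^*+\delta}$ for all $T'$ in the class with $E'\ne E$.

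Let the estimator return the edge set of a member of $\mathcal N$ with largest likelihood. An error requires some $T'\in\mathcal N$ with $E'\ne E$ to have likelihood at least that of $\hat T$. By Markov's inequality, applied to the square root of the likelihood ratio, each such event has probability at most $J(T,\hat T,T')^L$. Thus $P_L^*\le|\mathcal N|e^{-L(E^*-\delta)}$. Let $L\to\infty$ and then $\delta\to0$. \hfill$\square$

\section{Proof of Proposition \ref{chain}}\label{A6}

Every segment of a simple chain, read in either direction, is a simple chain whose operations have the same weights and backbones as before. It is therefore enough to bound the KL distance from the first tree of a segment to its last. We relabel these trees $T_0$ and $T_n$, keeping the values of $c$ and $a$ from the full chain. By (\ref{minD}), $E_{\rm all}=E_{\rm adj}$ follows if $D(T_0\|T_n)\ge2c$ for every such segment.

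\subsection{Conditions (ii) and (iii)}

Let operation $1$ move $\{i,p\}$ to $e'=\{i,q\}$. Then $e'$ is not an edge of $T_0$, and $\rho_{T_0}(e')=w_1\rho_1$. Since the chain is simple, $e'$ is an edge of $T_n$ with weight $w_1$. Take the bijection $\pi$ of \ref{A2} for $(T_0,T_n)$. Let $u$ be the strength of $\pi(e')$, and let $v=|w_1|$. Keeping only the term of $e'$ in (\ref{terms}) gives
\begin{align}
D(T_0\|T_n)\ge2c_1+m(u)-m(v).\label{first}
\end{align}
If $u\ge v$, this is at least $2c$.

The pair $\pi(e')$ is an edge of $T_0$ but not of $T_n$, so some operation cuts it. It is either $\{i,p\}$ or an edge of the first backbone. Under (ii) we therefore always have $u\ge v$, which settles that case.

If $u<v$, then $\pi(e')$ lies on the first backbone. Hence $|\rho_1|\le u$ and
\begin{align}
2c_1\ge g(v)(1-u).\label{cone}
\end{align}
Inserting this in (\ref{first}) and using $u,v\ge a$, we get
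\begin{align*}
D(T_0\|T_n)\ge\kappa(u,v)+u\big(h(v)-g(v)\big)\ge\frac{uv}{1+v}\ge\frac{a^2}{1+a}.
\end{align*}
This settles (iii).

\subsection{The general bound}

If $u<v$, then $\ln x\le x-1$ and (\ref{cone}) give
\begin{align*}
2\big(m(v)-m(u)\big)=\ln(1+u)+\ln\big[(1-u)(1+g(v))\big]\le g(v)(1-u)\le2c_1.
\end{align*}
So (\ref{first}) yields $D(T_0\|T_n)\ge c$ in all cases. By (\ref{minD}), $e^{2E_{\rm all}}\ge1+c/2\ge\sqrt{1+c}$, which is the first bound in (\ref{approx}).

Next, $x_i-w_1x_q$ has variance $1-w_1^2$ under $T_n$ and variance $(1-w_1^2)(1+4c_1)$ under $T_0$. So $\Sigma_0\Sigma_n^{-1}$ has an eigenvalue at least $1+4c$. Reversing the segment shows that it also has an eigenvalue at most $1/(1+4c)$. By (\ref{Bh}),
\begin{align*}
e^{2CI(T_0\|T_n)}\ge\frac{(1+2c)^2}{1+4c}\ge\frac89(1+c),
\end{align*}
where the last inequality is equivalent to $(1-2c)^2\ge0$. This is the second bound in (\ref{approx}).

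\subsection{Condition (i)}

Adjacent trees have KL distance $2c_t\ge2c$, so only $D(T_0\|T_2)$ remains. Let operation $t$ move $e_t$ to $e_t'$. In (\ref{KL}), the terms in $m$ cancel and the uncut edges contribute nothing else. Thus
\begin{align}
D(T_0\|T_2)=2c_1+g(w_2)-h(w_2)\rho_{T_0}(e_2').\label{two}
\end{align}
The path of $T_0$ joining the ends of $e_2'$ contains $e_1$ or $e_2$, since $T_2$ has no cycle. If it contains an edge of strength at most $|w_2|$, then (\ref{two}) is at least $2c_1$. Otherwise it contains $e_1$ but not $e_2$, and $|w_1|>|w_2|$.

In this last case, name the three components formed by the uncut edges $U_1,U_2,U_3$, so that $e_1$ joins $U_1$ to $U_2$ and $e_2$ joins $U_2$ to $U_3$. Then $e_2'$ joins $U_1$ to $U_2$. The edge $e_1'$ has an end in $U_1$ because $T_1$ is connected, and an end in $U_3$ because $T_2$ is connected. Each operation keeps one endpoint, so
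\begin{align*}
e_1=\{i,p\},\quad e_1'=\{i,q\},\quad e_2=\{j,r\},\quad e_2'=\{j,s\},
\end{align*}
with $i,s\in U_1$, $p,j\in U_2$ and $q,r\in U_3$. Let $\alpha,\beta,\theta\in[-1,1]$ be the correlations of $(x_i,x_s)$, $(x_p,x_j)$ and $(x_q,x_r)$. They are the same in all three trees, and
\begin{align*}
\rho_1=\beta w_2\theta,\qquad\rho_2=\theta w_1\alpha,\qquad\rho_{T_0}(e_2')=\beta w_1\alpha.
\end{align*}
Substitution in (\ref{two}) gives
\begin{align*}
D(T_0\|T_2)-2c_2=g(w_1)(1-\beta w_2\theta)-h(w_2)w_1\alpha\,(\beta-w_2\theta).
\end{align*}
We have $|h(w_2)w_1\alpha|\le g(w_1)$ because $|w_2|<|w_1|$. Also $|\beta-w_2\theta|\le1-\beta w_2\theta$, since $(1-xy)^2-(x-y)^2=(1-x^2)(1-y^2)$. Hence $D(T_0\|T_2)\ge2c_2\ge2c$. \hfill$\square$

\section{Proof of Proposition \ref{gap}}\label{A7}

The law of $\mathbf x_{V_0}$ is the same in all trees of the chain, and the blocks $\mathbf x_{V_t}$, $t\ge1$, are conditionally independent given it. Let operation $t$ move $\{o,r\}$ to $\{o,s\}$. Put $\sigma_t=(x_r+x_s)/2$ and $d_t=(x_r-x_s)/2$. Let $Y$ consist of $\mathbf x_{V_0}$ and all the $\sigma_t$. There are two possibilities.

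If $o\in V_t$ and $r,s\in V_0$, then given $\mathbf x_{V_0}$ the variable $x_o-w_t\sigma_t$ has mean $\pm w_td_t$ and variance $1-w_t^2$. The sign records whether the operation has been performed. Once $x_o$ is also given, the conditional law of the rest of $V_t$ is unaffected by the operation.

If $o\in V_0$ and $r,s\in V_t$, the operation changes the law of $(x_o,\sigma_t,d_t)$ into that of $(x_o,\sigma_t,-d_t)$. It thus preserves the law of $\sigma_t$ given $\mathbf x_{V_0}$. Given $(\mathbf x_{V_0},\sigma_t)$, it reverses the mean of $d_t$ and preserves its variance. Once $x_r$ and $x_s$ are given, the conditional law of the rest of $V_t$ is unaffected.

So $Y$ has the same law in all trees. After rescaling, each operation supplies one variable whose conditional law given $Y$ is $N(\pm\eta_t,1)$, where $\eta_t$ is a fixed linear function of $Y$. These variables are conditionally independent. The remaining variables have a common conditional law and integrate out of (\ref{CI}).

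Let $\Gamma$ be the covariance matrix of $(\eta_1,\dots,\eta_n)$, and let $\Gamma_J$ be its principal submatrix on $J=\{p+1,\dots,q\}$. Then
\begin{align*}
\int f_{T_p}^{\lambda}f_{T_q}^{1-\lambda}=\mathbb E\exp\Big(-2\lambda(1-\lambda)\sum_{t\in J}\eta_t^2\Big)=\big|I+4\lambda(1-\lambda)\Gamma_J\big|^{-1/2}.
\end{align*}
This is smallest at $\lambda=\frac12$, so
\begin{align*}
\Delta(T_p,T_q)=|I+\Gamma_J|-1=\sum_{\emptyset\ne K\subseteq J}|\Gamma_K|.
\end{align*}
Taking $J=\{t\}$ shows that $\Gamma_{tt}=c_t$. All principal minors of $\Gamma$ are nonnegative. Keeping the subsets of $\{i+1,\dots,j\}$ and the remaining singletons proves the proposition. \hfill$\square$

\end{document}
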